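\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\Orth}{O}

\title{Five-Body Atom-Centered Descriptors Determine Every Molecule,\\ and Three-Body Potentials Are Not Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A molecular representation should distinguish any two structures that differ by more than a rigid motion and a relabeling. The standard atom-centered descriptors count clusters of $\nu$ neighbors around each atom, and they are known to confuse individual environments for every $\nu\le7$. A model of a molecule, however, sees the descriptors of all its atoms. We prove that $\nu=4$ is then enough: every finite labeled configuration in $\R^3$ contains an atom whose trispectrum, parity-odd components included, determines the whole configuration up to a proper rigid motion. The theorem holds for any number of atoms and assumes no genericity. Consequently, when the cutoff covers the molecule, every continuous invariant function on a compact set of configurations is exactly a sum of continuous atomic contributions that depend only on five-body features. Three-body features do not suffice. We exhibit eight clusters of $24$ atoms whose energies obey a fixed linear relation in every additive model built on SOAP or Behler--Parrinello descriptors, whatever its cutoff. The least order at which additive models are universal is therefore $3$ or $4$. We also construct two different crystals in which all atoms of each species have the same power spectrum and the same parity-even bispectrum at every cutoff.
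\end{abstract}

\section{Introduction}
Many models of molecular properties describe the surroundings of each atom by rotation-invariant features and then pool over the atoms. \citet{Poz20} discovered that the usual features can agree on different environments. They also observed that pooling softens the damage, since an ambiguity at one atom may be resolved at another. Whether some atom \emph{always} resolves it is the question that matters for energies and other molecular properties. \citet{KNQ} arrive at the same question. They show that multisymmetric pooling retains the multiset of per-atom features, so that uniqueness depends only on whether this multiset determines the molecule. Citing the known degeneracies, they set features of bounded body order aside and obtain uniqueness from a non-constructive global descriptor. We show that bounded body order does suffice, and that the bound is small.

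\paragraph{The descriptor.} The \emph{$\nu$-correlation} of an atom lists the clusters formed by that atom and $\nu$ neighbors, each cluster up to rotation. Its body order is $\nu+1$. The cases $\nu=2,3,4$ are the power spectrum, bispectrum and trispectrum. SOAP \citep{BKC} and the symmetry functions of \citet{BP} are functions of the $2$-correlation, and the atomic cluster expansion \citep{Drautz} supplies a basis at each order. Table~\ref{tab:status} compares single environments with whole structures.

\begin{table}[h]
\centering\small
\caption{What the $\nu$-correlations determine when the cutoff is unrestricted.}\label{tab:status}
\begin{tabular}{llll}
\toprule
$\nu$ & one given atom & all atoms of a molecule & all atoms of a crystal\\
\midrule
$2$ & incomplete \citep{Poz20} & sums are not universal (Thm.~\ref{thm:soap}) & incomplete (Thm.~\ref{thm:crystal})\\
$3$ & incomplete \citep{Poz20,DC} & open & even part incomplete (Thm.~\ref{thm:crystal})\\
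$4$ & incomplete \citep{DC} & complete, universal (Thms.~\ref{thm:main}, \ref{thm:energy}) & not treated\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Degenerate structures.} \citet{DC} recently found distinct environments whose correlations agree through $\nu=7$. Their examples are planar rings with identical counts of all subclusters of at most seven atoms. So neither the trispectrum of a prescribed atom nor the sum of all trispectra is complete, and our theorem depends on keeping the atoms' descriptors apart. For whole structures, \citet{PC22} showed that message passing on distances is incomplete. I know of no earlier obstruction for additive three-body models of molecules at unrestricted cutoff.

\paragraph{Complete constructions.} Completeness has been obtained by applying nonlinear maps to features indexed by pairs or triples of points \citep{WK,DR,Nigam,Li}, and by a dedicated message-passing architecture \citep{DADM}. For the ordinary atom-centered correlations of $N$ atoms, \citet{HDPD} prove that one MACE layer with $\nu=N-1$ is complete. The counting arguments of reconstruction theory \citep{ACKR} give cluster sizes of order $\log N$, and in the plane clusters of $18$ points suffice \citep{PRS}. From that theory we borrow the idea of anchoring on a rare subconfiguration and counting its extensions. The last step of our proof is one case of the classification of balanced sets on the sphere by \citet{Leech}, which we rederive in the form needed.

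\subsection{Motivation and representation criteria}
Polynomial functions of the correlations meet the invariance and smoothness criteria of \citet{Langer} automatically. We are concerned with two further requirements.

\textbf{Uniqueness}~~The multiset of per-atom descriptors should determine the configuration up to $\SE(3)\times S_N$. In particular it should separate every pair of enantiomers. Like \citet{KNQ}, we therefore retain the parity-odd features.

\textbf{Additive universality}~~An interatomic potential has the form $\sum_i\varepsilon(b_i)$, where $b_i$ describes atom $i$ and $\varepsilon$ is learned. Such sums should approximate every continuous invariant function. This asks for more than uniqueness, because no nonlinearity follows the sum.

We take the cutoff to exceed the diameter of the molecule. Some such assumption is needed, since no pooled descriptor records the relative position of fragments that cannot see each other. The counterexamples hold for every cutoff.

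\subsection{Contributions}
\begin{itemize}
\item Every finite configuration has an atom whose $4$-correlation determines it (Theorem~\ref{thm:main}). This gives an explicit complete polynomial descriptor built from five-body features (Corollary~\ref{cor:pool}).
\item On compact sets, every continuous invariant function is an exact sum of continuous atomic terms in these features (Theorem~\ref{thm:energy}).
\item Additive models based on $2$-correlations are not universal, even for reflection-invariant targets and a single species (Theorem~\ref{thm:soap}).
\item For crystals, the parity-even $3$-correlations of all atoms together fail to determine the structure (Theorem~\ref{thm:crystal}).
\end{itemize}

\section{Core methods and representation}
We first give conditions under which one atom determines the molecule. We then show that these conditions cannot fail at all atoms at once. Proofs not given here are in Appendix~\ref{app}.

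\subsection{The data model: environments and correlations}
A \emph{configuration} $X=(r,Z)$ consists of distinct positions $r_1,\dots,r_N\in\R^3$ and types $Z_1,\dots,Z_N\in\R$, with $N\ge2$. Write $d_{ij}=\|r_i-r_j\|$. Let $\Omega=(\R^3\setminus\{0\})\times\R$, with $\Orth(3)$ acting on the first factor.

\begin{definition}[Correlations]
An \emph{environment} is a finite set $A\subset\Omega$ whose elements have distinct positions. Its $\nu$-correlation $C_\nu(A)$ is the multiset of $\SO(3)$-orbits of the tuples in $A^\nu$. The environment of atom $i$ is $A_i=\{(r_j-r_i,Z_j):j\ne i\}$, and $C_\nu(X,i)=(Z_i,C_\nu(A_i))$. Using $\Orth(3)$-orbits instead gives the \emph{parity-even} correlation.
\end{definition}

Tuples may repeat entries, so $C_\nu$ determines the correlations of lower order.

\begin{definition}[Determining atoms and copies]
Atom $i$ is \emph{determining} if every environment $A'$ with $C_4(A')=C_4(A_i)$ is a rotation of $A_i$. For non-collinear atoms $i,j,k$, a \emph{copy of $(j,k)$ at $i$} is an ordered pair of atoms $(j',k')$ with $d_{ij'}=d_{ij}$, $d_{ik'}=d_{ik}$ and $d_{j'k'}=d_{jk}$. Types are ignored here, and $(j,k)$ is one of its own copies.
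\end{definition}

\subsection{Criteria for a determining atom}
Of the four neighbors in a cluster, two can fix a frame while the other two probe the environment. Given independent vectors $p,q\in\R^3$, let $F(A)$ be the finite set of rotations $g$ such that $gA$ has atoms at $p$ and $q$. Let $\chi_A$ be the indicator function of $A\times A$ on $\Omega^2$, so that $g\chi_A=\chi_{gA}$. The value of $\sum_{g\in F(A)}g\chi_A$ at $(s,t)$ counts the tuples in $A^4$ that can be rotated to $(p,q,s,t)$, with any types in the first two entries. Hence $C_4(A)=C_4(A')$ implies
\begin{equation}\label{eq:frames}
|F(A)|=|F(A')|,\qquad \sum_{g\in F(A)}g\chi_A=\sum_{g\in F(A')}g\chi_{A'}.
\end{equation}
A short sum of this kind can be taken apart.

\begin{lemma}[Small families]\label{lem:trade}
Let $S_1,\dots,S_m$ and $T_1,\dots,T_m$ be sets. Suppose that for all elements $s,t$, possibly equal, as many $S_a$ as $T_a$ contain both. If $m\in\{1,2,3,5\}$, then $S_a=T_b$ for some $a,b$. The conclusion also holds for $m=4$ if the counts agree for all triples $s,t,u$.
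\end{lemma}

This is a version of known facts about the volumes of trades in design theory \citep{Hwang}. The appendix contains a short proof.

\begin{proposition}[Few copies]\label{prop:few}
If some pair has exactly $1$, $2$, $3$ or $5$ copies at $i$, then $i$ is determining.
\end{proposition}
\begin{proof}
For the pair $(j,k)$ take $p=r_j-r_i$ and $q=r_k-r_i$. Its copies correspond bijectively to $F(A_i)$. By \eqref{eq:frames} and Lemma~\ref{lem:trade}, $gA_i=g'A'$ for some rotations $g,g'$.
\end{proof}

We look for rare triangles along the longest distance $D=\max d_{ij}$. If $d_{ij}=D$, we call $ij$ a \emph{diameter} and call $i,j$ \emph{partners}. A \emph{leaf} is an atom with exactly one partner. Let $o$ and $R$ be the center and radius of the smallest ball containing $X$. We use two classical facts. Jung's theorem \citep{Jung} gives $R\le\sqrt{3/8}\,D$. The Gr\"unbaum--Heppes--Straszewicz theorem \citep{Gru,Hep,Str} says that $n\ge2$ points in $\R^3$ span at most $2n-2$ diameters.

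\begin{proposition}[Two or three partners]\label{prop:partners}
An atom with exactly two or exactly three partners is determining.
\end{proposition}

A \emph{ring} about a line is the set of all atoms on one circle that has the line as its axis, provided this set is nonempty. The \emph{gaps} of a ring are the angles between consecutive atoms. A ring has a \emph{unique difference} if some nonzero oriented angle separates exactly one ordered pair of its atoms.

\begin{proposition}[Leaves]\label{prop:leaf}
Let $i$ be a leaf that is not determining, and let $\ell$ be the line through $i$ and its partner. Then:
\begin{enumerate}
\item[(a)] every ring about $\ell$ has either four or at least six atoms;
\item[(b)] no ring about $\ell$ has a unique difference;
\item[(c)] $\ell$ passes through $o$;
\item[(d)] a ring about $\ell$ whose gaps all exceed $\pi/3$ is a rectangle, possibly a square, and its gaps are rational multiples of $\pi$.
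\end{enumerate}
\end{proposition}

\subsection{Uniqueness}

\begin{theorem}[One trispectrum determines the molecule]\label{thm:main}
Every configuration has a determining atom. Thus for each $X$ there is an $i$ with the following property: whenever $C_4(X,i)=C_4(X',i')$, some proper rigid motion carries $X$ onto $X'$, preserves types, and sends $i$ to $i'$.
\end{theorem}

\begin{proof}
If $X$ is collinear, the environment of an end atom lies on a ray and is determined by its $2$-correlation. So assume that $X$ is not collinear and that no atom is determining. We derive a contradiction in five steps.

\emph{Step 1 (the diameters are disjoint and pass through $o$).} By Proposition~\ref{prop:partners}, an atom with more than one partner has at least four. Let $H$ be the set of such atoms. We claim that each $j\in H$ has at least four partners in $H$. This is clear unless $j$ has a leaf partner $i$.

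In that case $i$ lies on the line $jo$ by Proposition~\ref{prop:leaf}(c); here $j\ne o$ because $R<D$. A line contains at most one diameter. So $i$ is the only leaf partner of $j$, and any other partner $k$ lies off the line $ij$. The ring of $k$ about this line has at least four atoms. They are all partners of $j$ other than $i$, so they lie in $H$. This proves the claim.

If $H$ were nonempty, it would span at least $2|H|$ diameters, which is impossible. Hence both ends of every diameter are leaves. The diameters lie on distinct lines through $o$, which we call \emph{axes}, and Proposition~\ref{prop:leaf} applies to each axis. Since $R<D$, the point $o$ is interior to every diameter.

Now let $ij$ be a diameter and $k$ an atom off its axis. A copy of $(i,j)$ at $k$ is an ordered diameter whose axis is at the same distance from $k$. Both orders of one diameter can be copies only if $d_{ki}=d_{kj}$. Proposition~\ref{prop:few} therefore gives:
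\begin{equation}\label{eq:four}
\text{if }d_{ki}\ne d_{kj},\text{ then at least four axes are at the same distance from $k$ as the axis $ij$.}
\end{equation}

\emph{Step 2 (there are at least four axes).} With a single axis, the diameter has at most two copies at any atom off the axis, contrary to Proposition~\ref{prop:few}. Suppose there are two or three axes. By \eqref{eq:four}, every atom off an axis lies in the bisecting plane of that diameter. So the diameters are mutually perpendicular and bisect each other at $o$. If there are two, one of them has exactly two copies at an end of the other, again a contradiction.

If there are three, use them as coordinate axes. An atom off an axis has the corresponding coordinate equal to zero, so every atom lies on an axis. Take a diameter $ij$, put $A=A_i$, and let $\rho$ be the quarter-turn about $p=r_j-r_i$. Then $A$ lies in the union $U$ of two perpendicular planes through $\R p$.

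Let $C_4(A')=C_4(A)$. Exactly one atom of $A'$ is at distance $D$ from the origin, and we rotate it to $p$. By $C_2$, the two environments agree on $\R p$. By $C_3$, the azimuths of the remaining atoms of $A'$ differ by multiples of $\pi/2$, so a further rotation about $p$ puts $A'$ in $U$. Take $s,t,u\in\Omega$ with positions in $U$, not all on $\R p$. The number of $a\in\Z/4$ with $s,t,u\in\rho^aA$ is the number of tuples in $A^4$ that can be rotated to $(p,s,t,u)$. It is therefore the same for $A'$. For all other $s,t,u$ the two counts agree trivially. Lemma~\ref{lem:trade} with $m=4$ shows that $i$ is determining, a contradiction.

\emph{Step 3 (a plane graph of directions).} Put the origin at $o$. Call an atom \emph{outer} if its norm is at least $D/2$. Every axis contains an outer atom. Let $L$ be the set of unit vectors on the axes, and put
\[
B=\{\pm r_k/\|r_k\|:k\text{ outer}\}\setminus L .
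\]
Let $\theta$ be the least spherical distance from a point of $L$ to a different point of $L\cup B$. The Gram matrix of four unit vectors in $\R^3$ has trace $4$ and rank at most $3$, so the squares of its entries sum to at least $16/3$. Some off-diagonal entry then has absolute value at least $1/3$. By Step 2, $\cos\theta\ge1/3$.

Form a graph $\Gamma$ by joining $p\in L$ to $q\in L\cup B$ with a shortest arc whenever $d(p,q)=\theta$. It is invariant under $q\mapsto-q$. It is also a plane graph. Two edges with a common end do not meet again. Suppose that edges $pq$ and $p'q'$, with $p,p'\in L$ and four distinct ends, meet at $x$. Then
\[
2\theta\le d(p,q')+d(p',q)\le \big(d(p,x)+d(x,q')\big)+\big(d(p',x)+d(x,q)\big)=2\theta .
\]
So both brackets equal $\theta$, and $x$ lies on an edge $pq'$. If $x\ne p$ this forces $q'=q$. If $x=p$ the second bracket forces $p'=p$. Both are excluded.

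The graph has two further properties.

(i) \emph{A vertex $q$ with a neighbor in $L$ has at least four neighbors in $L$.} We may assume that $q$ is the direction of an outer atom $k$. Let $ij$ be the diameter along the given neighbor. The projection of $r_k$ onto that axis has norm at least $D/6$. The midpoint of $ij$ has norm at most $R-D/2<D/8$. Hence $d_{ki}\ne d_{kj}$, and \eqref{eq:four} provides four axes at angle $\theta$ from $q$.

(ii) \emph{If $p\in L$ has a neighbor $q$, then the neighbors of $p$ or of $-p$ include the directions of an entire ring about $\R p$.} Indeed, one of $\pm q$ is the direction of an outer atom. The atoms of its ring have the same norm and make the same angle with $p$. In particular $p$ has degree at least four.

Suppose that no edge joins two points of $L$. Then $\Gamma$ is a bipartite plane graph whose non-isolated vertices all have degree at least four, which Euler's formula forbids. So the subgraph $\Gamma_0$ formed by the edges within $L$ and their ends is nonempty. By (i), its minimum degree is at least four.

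\emph{Step 4 (the neighbors of each vertex of $\Gamma_0$ form a rectangle).} Let $\alpha$ be the angle of the equilateral spherical triangle with side $\theta$. Since $\cos\alpha=\cos\theta/(1+\cos\theta)$, we have $\pi/3<\alpha<\pi/2$.

Fix a vertex $p$ of $\Gamma_0$ and consider the azimuths of its neighbors in $\Gamma$. By the minimality of $\theta$, a neighbor in $L$ differs in azimuth by at least $\alpha$ from every other neighbor. The neighbors in $L$ thus cut the circle of azimuths into at least four arcs of length at least $\alpha$. An arc containing a neighbor in $B$ has length at least $2\alpha$. As $6\alpha>2\pi$, there is at most one such arc, and all neighbors in $B$ lie in an interval of length at most $2\pi-5\alpha<\pi/3$.

Let $K$ be the set of neighbors of $p$ supplied by (ii), negated if necessary. If $K$ contained two or more points of $B$, the first and last of them would give a unique difference. So all gaps of $K$ are at least $\alpha$. By Proposition~\ref{prop:leaf}(d), $K$ is a rectangle with gaps in $\pi\mathbb{Q}$. These gaps are at most $\pi-\alpha<2\alpha$, which leaves no room for a neighbor in $L$ outside $K$. Hence $p$ has exactly four edges in $\Gamma_0$, and the corners between them are $\beta,\pi-\beta,\beta,\pi-\beta$ for some $\beta=\beta(p)\in\pi\mathbb{Q}$.

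\emph{Step 5 (the corners cannot be rational).} Consider one connected component of $\Gamma_0$ and its faces. A $4$-regular plane graph has a triangular face, by Euler's formula. The corners of that face equal $\alpha$, so $\alpha\in\pi\mathbb{Q}$.

Any corner of size $\alpha$ is closed by an edge, because its two ends lie in $L$ at distance $\theta$. The other two angles of the resulting triangle are corners as well, since two non-consecutive edges at a vertex form the angle $\pi$. So the triangle is a face. At a vertex with a corner $\alpha$, all four edges border such triangles. By connectedness, every vertex of the component has corners $\alpha,\pi-\alpha,\alpha,\pi-\alpha$.

A face with one corner $\pi-\alpha$ therefore has only such corners. Its sides are equal and do not cross, so it is a regular spherical $n$-gon for some $n$. A regular $n$-gon with side $\theta$ and angle $\gamma$ satisfies $\cos(\pi/n)=\cos(\theta/2)\sin(\gamma/2)$. Comparing the triangle with the $n$-gon gives
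\[
\tan\frac\alpha2=\frac1{2\cos(\pi/n)}.
\]
Since $\pi/3<\alpha<\pi/2$, either $n=4$ and $2\cos\alpha=2/3$, or $n=5$ and $2\cos\alpha=2/\sqrt5$. These are the cuboctahedron and the icosidodecahedron. Neither value is an algebraic integer, whereas $2\cos\alpha$ is one whenever $\alpha\in\pi\mathbb{Q}$. This is the required contradiction.
\end{proof}

\subsection{Pooled descriptors and atomic energies}
Fix $N$. Let $P_1,\dots,P_M$ be a basis of the $\SO(3)$-invariant polynomials of degree at most $6N^4$ on $\R\times(\R^3\times\R)^4$. Define the five-body feature vector
\[
b(X,i)=\Big(\sum_{a\in A_i^4}P_c(Z_i,a)\Big)_{c=1}^M\in\R^M .
\]

\begin{corollary}[A complete polynomial descriptor]\label{cor:pool}
For configurations of $N$ atoms, $b(X,i)=b(X',i')$ if and only if $C_4(X,i)=C_4(X',i')$. The polynomial map $\Phi(X)=\big(\sum_ib(X,i)^\kappa\big)_{1\le|\kappa|\le N}$, indexed by $\kappa\in\mathbb{N}^M$, is invariant under $\SE(3)\times S_N$ and separates all its orbits.
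\end{corollary}

A single atom recognizes the molecule in Theorem~\ref{thm:main}, and this is what makes additive models universal.

\begin{theorem}[Exact atomic decomposition]\label{thm:energy}
Let $\mathcal K$ be a compact set of configurations of $N$ atoms, and let $E$ be a continuous $\SE(3)\times S_N$-invariant function. There is a continuous $\varepsilon:\R^M\to\R$ with $\sup|\varepsilon|\le2\max_{\mathcal K}|E|$ such that
\[
E(X)=\sum_{i=1}^N\varepsilon\big(b(X,i)\big)\qquad\text{for all }X\in\mathcal K .
\]
\end{theorem}

Replacing $\varepsilon$ by a neural network or any other universal regressor gives uniform approximation on $\mathcal K$.

\section{Counterexamples at lower order}
Both constructions hide a parity that no small cluster can read, in the spirit of \citet{CFI}.

\subsection{Eight clusters}
Let $e_1,e_2,e_3$ be the standard basis, with indices taken modulo $3$. For $a=1,2,3$ define two sets of four vertices of the cuboctahedron:
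\[
F_a=\{e_a\pm e_{a-1},\ e_a\pm e_{a+1}\},\qquad T_a=\{e_a\pm e_{a-1},\ -e_a\pm e_{a+1}\}.
\]
For $s\in\{\pm1\}^3$, place $24$ identical atoms on the six concentric shells
\[
X_s=F_1\cup2F_2\cup3F_3\cup4s_1T_1\cup5s_2T_2\cup6s_3T_3 .
\]

\begin{theorem}[Three-body potentials are not universal]\label{thm:soap}
No two of the $X_s$ are congruent, even by an improper motion. Nevertheless, for every function $\varepsilon$ the model $\widehat E(X)=\sum_i\varepsilon(C_2(X,i))$ satisfies
\[
\sum_s s_1s_2s_3\,\widehat E(X_s)=0 .
\]
Its error against a target $E$ is therefore at least $\frac18\big|\sum_ss_1s_2s_3E(X_s)\big|$ on some $X_s$. This bound is positive for some polynomial $E$ that is invariant under all isometries and relabelings.
\end{theorem}

Truncation to a cutoff and expansion in a basis are functions of $C_2$, so the theorem covers all such choices.

\subsection{Two crystals}
For periodic structures even a nonlinear readout after pooling does not help. The closest precedent I know is the CuPt and D4 orderings of the face-centered cubic lattice, which share their pair and triplet correlations \citep{WZ}. The following example reaches four-body terms at every atom.

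Take five species, with the vectors $c_a,k_a$ of Table~\ref{tab:crystal}. For $s\in(\Z/2)^5$, let $Y_s$ be the crystal with atoms of species $a$ at
\[
\{c_a+2n:\ n\in\Z^3,\ k_a\cdot n\equiv s_a \pmod 2\}.
\]
It has period $4\Z^3$ and $20$ atoms per cell.

\begin{table}[h]
\centering
\caption{The five species. The last three columns list the two entries of $s$ that are flipped by each coordinate mirror through an atom of species $a$.}\label{tab:crystal}
\begin{tabular}{cccccc}
\toprule
$a$ & $c_a$ & $k_a$ & $x$ & $y$ & $z$\\
\midrule
1 & $(1,0,0)$ & $(1,1,1)$ & 45 & 23 & 34\\
2 & $(1,1,0)$ & $(1,1,0)$ & 45 & 14 & 34\\
3 & $(0,1,1)$ & $(0,1,1)$ & 12 & 14 & 15\\
4 & $(0,0,1)$ & $(1,1,1)$ & 12 & 23 & 15\\
5 & $(0,0,0)$ & $(1,0,1)$ & 12 & 23 & 34\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Crystals degenerate at every atom]\label{thm:crystal}
The crystals $Y_{00000}$ and $Y_{10000}$ are not related by any isometry that preserves species. For every cutoff and every $a$, all atoms of species $a$ in the two crystals have the same parity-even $3$-correlation, and hence the same power spectrum.
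\end{theorem}

\section{Discussion}
Completeness for one environment requires at least eight neighbors \citep{DC}, while completeness for a molecule requires at most four. A degenerate trispectrum at one atom can always be resolved by another atom of the same molecule, and an additive model can make use of that atom. For the power spectrum this fails: every atom in Theorem~\ref{thm:soap} misses one of the three signs.

The results leave a gap of one order. I have not decided whether the bispectrum is universal on molecules. At that order the frame in \eqref{eq:frames} leaves only one probing atom, and two copies of a triangle already defeat Proposition~\ref{prop:few}. Theorem~\ref{thm:soap} concerns additive models, and it remains open whether two non-isometric molecules can share their whole multiset of power spectra. The positive results use the parity-odd features and a cutoff that covers the molecule. The basis size grows with $N$, as it must for a continuous injective descriptor, and no bound on conditioning is claimed.

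\appendix
\section{Appendix}\label{app}
\subsection{Proofs for Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:trade}]
By inclusion--exclusion, each pattern of membership on two elements occurs equally often in the two families. Suppose some element lies in exactly one set of each family, or is missing from exactly one. Then those two sets agree on every other element, and we are done. Assume there is no such element. We may also assume that some element is \emph{split}, meaning that it lies in some but not all of the $S_a$, since otherwise all the sets coincide. These two assumptions are incompatible for $m\le3$.

For $m=4$, a split element lies in exactly two sets of each family. By the hypothesis on triples, these sets satisfy the case $m=2$.

For $m=5$, a split element $s$ divides each family into parts of sizes two and three. Let $e(s),e'(s)\subset\{1,\dots,5\}$ index the smaller parts in the two families. Then $|e(s)\cap e(t)|=|e'(s)\cap e'(t)|$ for all split $s,t$. The pairs $e(s)$ and $e'(s)$ are the edges of graphs $G$ and $G'$ on five vertices, and $e(s)\mapsto e'(s)$ is a well-defined isomorphism of their line graphs. It suffices to find vertices $a,b$ such that $a\in e(s)\Leftrightarrow b\in e'(s)$ for all split $s$, because then $S_a=T_b$.

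By Whitney's theorem \citep{Whitney,Harary}, an isomorphism between the line graphs of two connected graphs, one of which has at least five vertices, is induced by an isomorphism of the graphs. This gives $a,b$ if $G$ or $G'$ is connected. Otherwise each graph has a component with at most two vertices. If either has a component that is a single edge, the corresponding edge of the other is also a component, and we take an end of each. If neither does, we take an isolated vertex of each.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partners}]
Put the atom at the origin, and let $A$ be its environment. Two partners subtend an angle in $(0,\pi/3]$. If some distance occurs between exactly one unordered pair of partners, that pair has two copies, and Proposition~\ref{prop:few} applies.

Otherwise there are three partners $p_1,p_2,p_3$, forming an equilateral triangle. They are linearly independent. Let $C_4(A')=C_4(A)$. By $C_2$, we may rotate $A'$ so that its atoms of norm $D$ also lie at $p_1,p_2,p_3$. Let $\rho$ be the rotation that permutes these points cyclically, and let $\tau$ be the half-turn that exchanges $p_1$ and $p_2$. For the pair $(p_1,p_2)$, both $F(A)$ and $F(A')$ consist of the six rotations $\rho^a$ and $\tau\rho^a$. By \eqref{eq:frames}, the function
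\[
Q=(1+\rho+\rho^2)(\chi_A-\chi_{A'})
\]
satisfies $\rho Q=Q$ and $\tau Q=-Q$.

Let $W$ be the finite set of positions of those $s$ for which $Q(s,\cdot)\ne0$. It is invariant under $\rho$ and $\tau$. Every position $x$ in $A$ or $A'$ satisfies $\|x-p_a\|\le D=\|p_a\|$, so $x\cdot p_a>0$ for each $a$. Thus $W$ lies in the $\rho$-invariant half-space $x\cdot(p_1+p_2+p_3)>0$. If $W$ were nonempty, its centroid would be a nonzero vector fixed by both $\rho$ and $\tau$. But their axes $\R(p_1+p_2+p_3)$ and $\R(p_1+p_2)$ differ. So $Q=0$, and Lemma~\ref{lem:trade} with $m=3$ gives $\rho^aA=\rho^bA'$ for some $a,b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leaf}]
Let $j$ be the partner of $i$, and put $A=A_i$. Choose an environment $A'$ with $C_4(A')=C_4(A)$ that is not a rotation of $A$.

(a) If $k$ lies in a ring, the copies of $(j,k)$ at $i$ are exactly the pairs $(j,k')$ with $k'$ in that ring. Apply Proposition~\ref{prop:few}.

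(b) Suppose $(k,k')$ realizes a unique difference. Ignoring types, exactly one triple in $A^3$ can be rotated to the positions of $(j,k,k')$. The same is then true of $A'$, and we rotate $A'$ to align the two triples. The tuples of length four that extend this triple list all elements of the environment, with their types. Hence $A'=A$, a contradiction.

(c) A ring contained in an open half-circle would have a unique difference, given by its two extreme atoms. So the center of every ring lies in the convex hull of that ring. Let $o'$ be the projection of $o$ onto $\ell$. Each ring then has an atom $k$ with $(r_k-o')\cdot(o-o')\le0$, and therefore
\[
\|r_k-o'\|^2\le\|r_k-o\|^2-\|o-o'\|^2\le R^2-\|o-o'\|^2 .
\]
All atoms of a ring are equidistant from $o'$, and the same bound holds for atoms on $\ell$. The minimality of $R$ gives $o=o'$.

(d) The ring has at most five atoms, hence four by (a). At most one gap is $2\pi/3$ or more. An oriented difference below $2\pi/3$ must be a single gap, so by (b) each gap below $2\pi/3$ occurs at least twice.

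Suppose all four gaps are below $2\pi/3$. Then the ring is a rectangle, or its gaps are $\beta,\beta,\gamma,\gamma$ in this order with $\beta<\gamma$. In the latter case $2\beta$ is a unique difference, which is excluded. Suppose instead that the gaps are $\beta,\beta,\beta,\gamma$ with $\gamma\ge2\pi/3$. Here $\gamma<\pi<3\beta$, so the difference $\gamma$ can recur only as $2\beta$. Then $\beta=2\pi/5$, and the ring consists of four vertices of a regular pentagon.

Rotate $A'$ so that its unique atom of norm $D$ lies at $r_j-r_i$. By $C_2$ and $C_3$, it has a ring of four atoms on the same circle with the same differences. For a rectangle, and for four vertices of a regular pentagon, the differences determine the ring up to rotation. So we may assume that the two rings coincide. Put $Q=\chi_A-\chi_{A'}$, and let $\rho_\varphi$ denote the rotation by $\varphi$ about $r_j-r_i$. Apply \eqref{eq:frames} to $j$ and a suitable atom of the ring.

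In the pentagonal case we get $(1+\rho+\rho^2+\rho^3)Q=0$ with $\rho=\rho_{2\pi/5}$. The polynomials $1+t+t^2+t^3$ and $t^5-1$ are coprime, so $Q=0$ and $A'=A$. This case is therefore impossible.

For a rectangle with gap $\beta$ we get $(1+\rho_\beta)Q'=0$, where $Q'=(1+\rho_\pi)Q$. The finite support of $Q'$ is invariant under $\rho_\beta$ and contains no fixed point of $\rho_\beta$. If $\beta\notin\pi\mathbb{Q}$, every other orbit of $\rho_\beta$ on $\Omega^2$ is infinite, so $Q'=0$. Lemma~\ref{lem:trade} with $m=2$ then makes $A'$ a rotation of $A$. Hence $\beta\in\pi\mathbb{Q}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
Clearly $C_4$ determines $b$. Conversely, the tuples $(Z_i,a)$ and $(Z'_{i'},a')$ that occur in the two sums lie in fewer than $2N^4$ orbits. Any two orbits are separated by a type, an inner product or a triple product, each of degree at most three. A product of affine functions of such invariants, of total degree at most $6N^4$, equals $1$ on a chosen orbit and $0$ on the others. So equality of the feature vectors gives equal multiplicities for every orbit.

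The power sums of order at most $N$ determine a multiset of $N$ vectors \citep{Weyl}; this is the pooling step of \citet{KNQ}. If $\Phi(X)=\Phi(X')$, a determining atom of $X$ therefore shares its $4$-correlation with an atom of $X'$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
We use the duality argument familiar from superposition theorems \citep{Stern}. Replace $\mathcal K$ by its image in the orbit space, a compact metric space. The relation
\[
\mathcal R=\{(X,y):X\in\mathcal K,\ y=b(X,i)\text{ for some }i\}
\]
is compact, and so is its projection $\mathcal Y\subset\R^M$. Define $T:C(\mathcal Y)\to C(\mathcal K)$ by $T\varepsilon(X)=\sum_i\varepsilon(b(X,i))$.

Let $\mathcal Y_0$ be the set of $y$ that are related to exactly one $X$, and denote that $X$ by $\xi(y)$. The complement of $\mathcal Y_0$ is the union over $n$ of the compact sets of values related to two orbits at distance at least $1/n$. So $\mathcal Y_0$ is Borel. The map $\xi$ is continuous on $\mathcal Y_0$ because $\mathcal R$ is compact. By Theorem~\ref{thm:main} and Corollary~\ref{cor:pool}, the number $w(X)$ of atoms with $b(X,i)\in\mathcal Y_0$ is at least one for every $X$.

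Let $\mu$ be a finite signed Borel measure on $\mathcal K$. Write $d\mu=h\,d|\mu|$ with $h$ Borel and $h=\pm1$. Put $f=h\circ\xi$ on $\mathcal Y_0$ and $f=0$ elsewhere. The identity that defines the adjoint measure $T^*\mu$ extends from continuous functions to bounded Borel functions. Hence
\[
\|T^*\mu\|\ge\int f\,d(T^*\mu)=\int\sum_if(b(X,i))\,d\mu(X)=\int w\,d|\mu|\ge\|\mu\| .
\]
An operator between Banach spaces whose adjoint satisfies this inequality maps the open unit ball onto a set containing the open unit ball \citep[Thm.~4.13]{Rudin}. So $E=T\varepsilon$ with $\|\varepsilon\|\le2\|E\|$. Tietze's theorem extends $\varepsilon$ to $\R^M$ with the same bound.
\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:soap}]
The outermost shell has centroid $0$, so the smallest ball containing $X_s$ is centered at $0$. An isometry from $X_s$ onto $X_{s'}$ therefore fixes $0$ and preserves each $F_a$. It fixes the centroids $e_1,e_2,e_3$ of these sets, so it is the identity, and $s=s'$.

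Every atom lies in exactly one coordinate plane. Let $r$ be an atom with $r\cdot e_a=0$. It does not belong to the shell $\pm(3+a)T_a$, and it is a multiple of $e_{a-1}+\eta e_{a+1}$ with $\eta=\pm1$. Let $\sigma$ be the reflection that negates $e_a$. Let $\tau$ be the reflection that fixes $e_a$ and exchanges $e_{a-1}$ with $\eta e_{a+1}$. Both fix $r$, and the definitions give
\[
\sigma T_a=\tau T_a=-T_a,\qquad \tau F_a=F_a,\qquad \sigma F_b=F_b,\quad\sigma T_b=T_b\quad(b\ne a).
\]
Let $s'$ be $s$ with the sign $s_a$ reversed. A pair of neighbors of $r$ involves at most two shells. For any two shells, one of the maps $\mathrm{id},\sigma,\tau$ carries both to the corresponding shells of $X_{s'}$. This gives a bijection between the ordered pairs of neighbors that preserves all three distances. So $r$ has the same $2$-correlation in $X_s$ and $X_{s'}$.

It follows that $\widehat E(X_s)=f_1(s_2,s_3)+f_2(s_1,s_3)+f_3(s_1,s_2)$ for some functions $f_a$. The alternating sum of each term vanishes, and the error bound follows from the triangle inequality. Finally, invariant polynomials separate the eight congruence classes, so by interpolation one of them takes the value $s_1s_2s_3$ at $X_s$.
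\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crystal}]
For an integer $m$, the reflection in the plane $x_d=m$ sends $c_a+2n$ to $c_a+2n'$, where $n'_d=m-c_{a,d}-n_d$ and the other entries are unchanged. It thus carries $Y_s$ to another member of the family, and it flips $s_a$ exactly when $k_{a,d}=1$ and $c_{a,d}\not\equiv m\pmod2$. For the directions $x,y,z$, the flipped pairs are $12,23,34$ when $m$ is even and $45,14,15$ when $m$ is odd. This gives Table~\ref{tab:crystal}, and it shows that all these reflections preserve the parity of $\sum_as_a$.

The shortest vectors between atoms of species $3$, $5$ and $2$ are $\pm2e_1$, $\pm2e_2$ and $\pm2e_3$, respectively. A species-preserving isometry between two members of the family therefore has a diagonal linear part with entries $\pm1$. Its translation part lies in $2\Z^3$, because the atoms of species $5$ do. So it is a product of the reflections above and preserves the parity. This proves the first claim.

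Now let $p$ be an atom of species $a$ in both $Y_s$ and $Y_{s'}$, so that $s_a=s'_a$. The three pairs in row $a$ of the table form a spanning tree on the other four species. Products of the three mirrors through $p$ therefore realize every flip of an even number of those four entries, while fixing $s_a$. Given any three of the four species, one such flip agrees with $s+s'$ on all three. Hence, for each ordered triple of species, some isometry fixing $p$ carries the atoms of those species in $Y_s$ onto the atoms of the same species in $Y_{s'}$. The parity-even $3$-correlations at $p$ thus agree for every cutoff.

Finally, any two sites of species $a$ differ by a vector in $2\Z^3$, and translation by such a vector permutes the family. So the correlation depends on neither $p$ nor $s$.
\end{proof}

\end{document}
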